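# On Walk Kernels: Completeness at All Densities and under Small Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel method can separate two graphs only if their feature vectors differ. Gärtner, Flach and Wrobel showed that a kernel separating all graphs is as hard to compute as isomorphism, and proposed counting walks instead.

This paper shows that a little noise removes the resulting loss of information. Take any undirected graph on $n$ vertices and flip each vertex pair with probability $(\ln n)^C/n$. With high probability, the result is determined up to isomorphism by its total number of walks of each length. It is therefore determined by its generalized spectrum, and the direct product kernel identifies every labeling of it. The same holds for all random graphs with independent edges whose probabilities are at least $(\ln n)^C/n$ away from $0$ and $1$. This is optimal up to the value of $C$. The result was previously known for $G(n,1/2)$. The main new tool is a sieve, based on auxiliary polynomials, that controls a random matrix modulo all primes at once.

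## 1 Introduction

A graph kernel is *complete* if non-isomorphic graphs always have different feature vectors. Gärtner, Flach and Wrobel [7] proved that computing a complete kernel is at least as hard as deciding graph isomorphism. Their polynomial time alternative, the direct product kernel, has one feature for each label sequence and counts the walks carrying that sequence. On an unlabeled graph with adjacency matrix $A$, it sees only the numbers
$$\mathrm{walk}_k(G)=\mathbf 1^\top A^k\mathbf 1,\qquad k=0,1,2,\dots$$

It is natural to ask how much structure these numbers miss. In spectral graph theory, essentially the same question asks which graphs are determined by their *generalized spectrum*, that is, by their own spectrum together with that of their complement. Xiang [22] recently proved that the uniform random graph $G(n,1/2)$ is determined in this way with probability tending to one. That proof uses Seidel switching, which preserves the law of $G(n,p)$ only for $p=1/2$. Graphs in learning problems, however, are usually sparse and far from homogeneous.

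Call a simple undirected graph on $n$ vertices *determined by its walks* if every directed graph with the same values $\mathrm{walk}_0,\dots,\mathrm{walk}_{2n-1}$ is isomorphic to it. Here an undirected edge counts as two opposite arcs. The competing graph may have loops, but no parallel arcs. Call a graph *controllable* if $W_A=[\mathbf 1,A\mathbf 1,\dots,A^{n-1}\mathbf 1]$ is nonsingular.

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds for all sufficiently large $n$. Let $G$ be a random graph on $n$ vertices with independent edges, each having a probability in $[\rho,1-\rho]$, where $\rho n\ge(\ln n)^C$. Then with probability at least $1-\exp(-(\rho n)^c)$, the graph $G$ is controllable and determined by its walks.*

The theorem covers $G(n,p)$ for every fixed $p\in(0,1)$ and down to polylogarithmic degree. It also covers block models and random perturbations of an arbitrary graph.

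Section 1.1 explains the idea of the proof. Section 2 translates the problem into arithmetic, and Section 3 treats small moduli. Section 4 proves the anti-concentration results needed for the sieve in Section 5. Section 6 completes the proof and draws the consequences for kernels. Section 7 discusses related work and Section 8 concludes.

### 1.1 Motivation and Approach

A hexagon and a pair of triangles both have $6\cdot2^k$ walks of length $k$, so walks do not determine every graph. For controllable graphs, any such coincidence comes from a rational orthogonal matrix. If a prime $p$ divides one of its denominators, then $A$ has an eigenvector $v$ in characteristic $p$ with $\mathbf 1^\top v=v^\top v=0$. The difficulty is that $p$ could be as large as $n^{\Theta(n^2)}$, which rules out a union bound.

Fix all of the graph except its last vertex. The existence of $v$ then says that three polynomials in the eigenvalue have a common root modulo some prime. We build $K=2^k$ versions of the last row from only $2k$ random pieces. All $3K$ polynomials are then linear functions of $O(k^2)$ basic quantities.

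Counting dimensions gives an auxiliary polynomial in these quantities, of degree about $K^{1/3}$, that vanishes whenever one version satisfies its three equations. Using only two of the equations gives another, of degree about $K^{1/2}$. Every offending prime divides their resultant, which has about $K^{5/6}$ digits. Different versions of the row almost never share an offending prime. So only a fraction of about $K^{-1/6}$ of the versions can offend.

Most of the work lies in showing that this resultant is not zero.

## 2 Graphs and Walks

This section fixes notation, lists the standard facts we use, and interprets equality of walk counts.

### 2.1 Terminology and Notation

Throughout, $n$ is large and $A=(a_{ij})$ is the adjacency matrix of a graph as in Theorem 1. The letter $s$ denotes an integer with
$$(\ln n)^{C_1}\le s,\qquad s^{36}\le\rho n,$$
where $C_1$ is a sufficiently large absolute constant. For Theorem 1 we take $s=\lfloor(\rho n)^{1/40}\rfloor$. This value is also valid for all induced subgraphs on at least $n/5$ vertices, and for their complements.

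An event is *negligible* if its probability is at most $\exp(-s^{c})$ for an absolute $c>0$. A union of $n^{O(1)}$ negligible events is negligible. We write $\|y\|$ for the distance from $y$ to the nearest integer.

Each entry $a_{ij}$, $i<j$, can be generated by first deciding, with probability $2\rho$, to make it a fair coin. Hence
$$\Pr(\text{at least one of $e$ given entries is a fair coin})\ge\tfrac12\min(1,\rho e).\tag{1}$$
For $i\ne j$ and complex $\zeta$ with $|\zeta|=1$ we also have
$$|\mathbb E\,\zeta^{a_{ij}}|\le\exp\!\big(-\tfrac\rho2(1-\operatorname{Re}\zeta)\big).\tag{2}$$

An element $\lambda$ of a field is *large* if the subfield it generates has more than $e^s$ elements. In characteristic zero every element is large. Put $\omega(v)=\sum_{i<j}v_iv_j$. An eigenvector $v$ is *singular* if $\mathbf 1^\top v=\omega(v)=0$.

### 2.2 Some Standard Facts

The *height* of an integer polynomial is the logarithm of the sum of the absolute values of its coefficients. The *degree* of an affine variety is the sum of the degrees of its irreducible components.

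- **Bézout** [8]. Over an algebraically closed field, $\deg(X\cap Y)\le\deg X\deg Y$. Taking the closure of a linear image does not increase the degree. A variety of degree $d$ is the zero set of polynomials of degree at most $d$.
- **Zero patterns** [14]. For $N$ polynomials of degree at most $d$ in $M$ variables over a field, at most $(Nd+1)^M$ subsets occur as the set of those vanishing at a point.
- **Siegel** [3]. A system of at most $N/2$ homogeneous linear equations in $N$ unknowns, with integer coefficients bounded by $h\ge1$, has a nonzero integer solution bounded by $Nh$.
- **Gelfond** [3]. Passing to an integer factor of a nonzero integer polynomial of degree $d$ in $M$ variables increases the height by at most $O(dM)$.
- **Freiman** [16]. If a finite nonempty subset $X$ of an abelian group has $|X+X|<\frac32|X|$, then $X-X$ is a subgroup.

### 2.3 Interpretation of Equal Walk Counts

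**Definition 1.** *A* witness *of type $(N,k)$ is an $A$-invariant subgroup of $(\mathbb Z/N)^n$, isomorphic to $(\mathbb Z/N)^k$, whose elements satisfy*
$$\mathbf 1^\top v\equiv v^\top v'\equiv0\pmod N,\qquad v^\top v\equiv0\pmod{N\gcd(2,N)}.\tag{3}$$

These conditions do not depend on the integer lifts of $v,v'$. If $N=p$ is prime, then $\omega$ vanishes on the witness. Its polarization then vanishes too, so $\omega$ also vanishes on the span of the witness over $\overline{\mathbb F}_p$.

**Proposition 1.** *Suppose $G$ is controllable but not determined by its walks. Then there is a finite $A$-invariant subgroup $\mathcal M\subset(\mathbb Q/\mathbb Z)^n$ with two properties.*

*(a) Some nonzero element of $\mathcal M$ is represented by a vector of Euclidean length $1$.*

*(b) Multiplying representatives by $N$ turns each $A$-invariant subgroup of $\mathcal M$ isomorphic to $(\mathbb Z/N)^k$ into a witness.*

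*Proof.* Let $B$ be the adjacency matrix of a non-isomorphic graph with the same counts. It is $n\times n$, and
$$W_{B^\top}^\top W_B=W_A^\top W_A,\qquad W_{B^\top}^\top BW_B=W_A^\top AW_A.$$
Thus $Q=W_AW_B^{-1}$ exists and satisfies $AQ=QB$ and $Q\mathbf 1=\mathbf 1$. Now $\operatorname{tr}B^2=\operatorname{tr}A^2=\mathbf 1^\top B\mathbf 1$, which forces the $0/1$ matrix $B$ to be symmetric. The first identity then gives $Q^\top Q=I$. Since $Q$ is not a permutation matrix, it is not integral.

Let $\mathcal M$ be the image of $Q\mathbb Z^n$ modulo $\mathbb Z^n$. A non-integral column of $Q$ gives (a). For $q,q'\in Q\mathbb Z^n$, both $\mathbf 1^\top q$ and $q^\top q'$ are integers, which gives (b). □

## 3 Equations over Finite Groups

This section deals with all moduli of moderate size. Fix $x_0\in\{0,1\}^n$ independently of $A$, and let $\Gamma$ be an abelian group.

**Definition 2.** *A vector $u\in\Gamma^n$ is* simple *if it differs from some $\xi\mathbf 1+\xi'x_0$, with $\xi,\xi'\in\Gamma$, in at most $s$ coordinates. For finite $\Gamma$, a vector $g\in\Gamma^n$ is* balanced *if $|\sum_i\chi(g_i)|\le n/10$ for every nontrivial character $\chi$ of the group $\langle g\rangle$ generated by its coordinates.*

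**Proposition 2.** *Except with probability $e^{-\Omega(\rho n)}$, the following holds for all $\Gamma$ with $|\Gamma|\le\exp(s^9)$, all endomorphisms $T$ of $\Gamma$ and all simple $u$. If $Ag=Tg+u$, where $T$ acts on each coordinate, then $g$ is balanced and $\langle g\rangle$ is $T$-invariant.*

*Proof.* Put $\sigma=s^9$, $\varepsilon=10^{-4}$ and $m=\lceil4\sigma/(\varepsilon\rho)\rceil$. There are $e^{O(\sigma^2)}$ triples $(\Gamma,T,u)$, so we may fix one.

We first attach some data to each $g$. Choose a subgroup $H$, minimal under inclusion, for which $E=\{i:g_i\notin H\}$ has at most $m\log_2[\Gamma:H]$ elements. For $I$ disjoint from $E$ and characters $\chi$ of $H$, define
$$\phi(\chi)=\exp\Big(-\frac\rho2\sum_{i\in I}(1-\operatorname{Re}\chi(g_i))\Big),\qquad\hat\phi(a)=\mathbb E_\chi\,\phi(\chi)\chi(a),\qquad\Phi=\hat\phi(0).$$
The function $\hat\phi$ is real and even. Let $X=\{a\in H:\hat\phi(a)\ge(1-\varepsilon)\Phi\}$.

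Starting from $I=\emptyset$, add indices $i\notin E\cup I$ with $g_i\notin X$ for as long as possible. Each addition multiplies $\Phi$ by at most $1-\varepsilon\rho/4$, and always $\Phi\ge1/|H|$. So the process stops with $|I|\le m$. The data $(H,E,I,g|_{E\cup I})$ take $\exp(O(\sigma^3/\rho))=e^{o(n)}$ values, and they determine $X$ and $\Phi$.

There are $n'=n-o(n)$ indices outside $E\cup I$. Condition on everything except the entries joining these indices to $I$. By (2) and Fourier inversion, each of the corresponding $n'$ equations holds with probability at most $\Phi$, independently. Hence data with $|X|\Phi\le0.9$ contribute at most $0.9^{n'}$ each to the failure probability.

Suppose instead that $|X|\Phi>0.9$. On $X+X$ we have $\hat\phi\ge(1-4\varepsilon)\Phi$, while Parseval's identity gives $\sum_a\hat\phi(a)^2\le\Phi$. Therefore $|X+X|\Phi\le(1-4\varepsilon)^{-2}$. By Freiman's result, $X+X=X-X$ is a subgroup. It contains $g_i$ for all $i\notin E\cup I$, so it equals $H$ by minimality. Thus
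$$|H|\Phi\le(1-4\varepsilon)^{-2}.$$
A vector $g$ violating the conclusion now falls into one of three cases.

- *$H$ is not $T$-invariant.* Given the columns of $A$ indexed by $E$, the $i$-th equation determines $Tg_i$ modulo $H$. This leaves at most $|H|/2$ values for each remaining $g_i$. The data contribute at most $(|H|\Phi/2)^{n'}$.
- *$E=\emptyset$ and $g$ is not balanced.* Here $H=\langle g\rangle$. By Hoeffding's inequality there are at most $4|H|^{n+1}e^{-n/400}$ such vectors. They contribute $e^{-\Omega(n)}$.
- *$H$ is $T$-invariant and $e=|E|>0$.* Then $\sum_{j\in E}a_{ij}g_j\equiv u_i\pmod H$ for all $i\notin E$. A fair coin among these $a_{ij}$ makes the equation fail with probability at least $1/2$. We use (1) and a union bound over $(H,E,g|_E)$ alone. The whole case has probability at most
$$e^{O(\sigma^2)}\sum_{1\le e\le2m\sigma}(n|\Gamma|)^e\exp\!\big(-\tfrac n5\min(1,\rho e)\big)=e^{-\Omega(\rho n)}.\qquad\square$$

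**Proposition 3.** *Let $N\ge2$ and $N^k\le\exp(s^3)$. Let $V,V'$ be $n\times k$ matrices over $\mathbb Z/N$. Suppose the rows $v_i$ of $V$ generate $\Gamma=(\mathbb Z/N)^k$ and form a balanced vector. Then*
$$\Pr(AV=V')\le2^{k+1}N^{-nk+\binom k2}.$$

*Proof.* For $Y=(y_i)\in\Gamma^n$ put $X_{ij}=(v_i\cdot y_j+v_j\cdot y_i)/N$ and $\mathcal E_i=\sum_{j\ne i}\|X_{ij}\|^2$. Fourier inversion and (2) bound the probability by
$$N^{-nk}\sum_Y\exp\Big(-2\rho\sum_i\mathcal E_i\Big).$$
Let $\ell=\lceil\log_2|\Gamma|\rceil$. Call $i$ *light* if $\mathcal E_i\le n/(1000\ell^2)$, and *heavy* otherwise. Those $Y$ with more than $n/10$ heavy indices contribute $o(1)$ to the sum.

For any other $Y$, balance has two consequences. First, each nontrivial character has average of modulus below $1/4$ on the light rows. So every element of $\Gamma$ is a sum of exactly $\ell$ light rows. Second,
$$\sum_{j\text{ light}}\|v_j\cdot y/N\|^2>n/30\qquad\text{for all }y\ne0.\tag{4}$$

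Consider a relation $\sum c_iv_i=0$ among light rows with $\sum|c_i|\le3\ell$, and put $y=\sum c_iy_i$. Then $v_j\cdot y/N=\sum_ic_iX_{ij}$ modulo $1$. The sum in (4) is therefore at most $3\ell+0.009n$, so $y=0$. It follows that a linear map $\Theta$ satisfies $y_i=\Theta v_i$ for all light $i$. Applying (4) to $(\Theta+\Theta^\top)v_i$ shows that $\Theta+\Theta^\top=0$.

There are at most $2^kN^{\binom k2}$ such maps. Summing over the number $b$ of heavy indices, each map contributes at most
$$\sum_{b\ge0}(n|\Gamma|)^b\exp\big(-\rho bn/(500\ell^2)\big)=1+o(1).\qquad\square$$

**Proposition 4.** *The existence of a witness of type $(N,k)$ with $e^s<N^k\le\exp(s^3)$ is negligible.*

*Proof.* A basis matrix $V$ of a witness satisfies $AV=VT$ for one of $N^{k^2}$ matrices $T$. Its rows generate $(\mathbb Z/N)^k$, and by Proposition 2 we may assume they are balanced.

We count the matrices whose columns satisfy (3) by Fourier inversion. With $d=\gcd(2,N)$, there are $d^kN^{\binom{k+1}2+k}$ characters. Each contributes the $n$-th power of the average of a quadratic phase on $(\mathbb Z/N)^k$. At most $d^k$ of these phases vanish identically.

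The squared modulus of such an average equals $N^{-k}$ times a character sum over the radical of the associated bilinear form. For a nonzero phase it is therefore at most $1/2$. So the fraction of matrices satisfying (3) is at most
$$N^{-\binom{k+1}2-k}+2^{-n/2}\le2N^{-\binom{k+1}2-k}.$$

Each witness has $|GL_k(\mathbb Z/N)|=\Omega(N^{k^2}/\ln N)$ bases. By Proposition 3, the expected number of balanced witnesses of type $(N,k)$ is $O(2^kN^{-2k}\ln N)$. The sum over $N^k>e^s$ is $O(e^{-s/2})$. □

## 4 Anti-Concentration over Arbitrary Fields

This section shows that the quantities entering the sieve rarely satisfy a given polynomial equation, even one of high degree. Put $\eta=(\ln n)^{-2}$.

### 4.1 Solutions of Linear Systems

**Proposition 5.** *Except with probability $e^{-\Omega(\rho n)}$, the following holds for every set $E$ of at most $\eta n$ vertices. For at least half of the $j\in E$, the unit vector $\mathbf e_j\in\mathbb Z^E$ is an integer combination of the vectors $a_i=(a_{il})_{l\in E}$, $i\notin E$, with coefficients bounded by $n^3$.*

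*Proof.* For nonempty $E$, call $y\in(\mathbb R/\mathbb Z)^E$ an *obstruction* if $\|a_i\cdot y\|\le1/40$ for all $i\notin E$, while $\|y_j\|\ge1/8$ for at least $|E|/16$ indices. Rounding $y$ to multiples of $n^{-2}$ preserves these conditions with the constants $1/30$ and $1/9$. By (1), an obstruction exists for some $E$ with probability at most
$$\sum_{1\le e\le\eta n}n^{3e}\exp\!\big(-\tfrac n5\min(1,\rho e/16)\big)=e^{-\Omega(\rho n)}.$$

Suppose there is none. Draw $y$ with density proportional to $\prod_{i\notin E}\cos^{2n^3}(\pi a_i\cdot y)$. This product has nonnegative Fourier coefficients and integral at least $(2n^3+1)^{-n}$. It is at most $e^{-\Omega(n^3)}$ wherever some $\|a_i\cdot y\|>1/40$, so that event has probability $o(1)$.

If $\mathbf e_j$ is not a combination of the stated kind, then $\mathbb E\cos(2\pi y_j)=0$, and so $\Pr(\|y_j\|\ge1/8)\ge0.4$. If this held for more than half of $E$, then $y$ would be an obstruction with positive probability. □

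Call $A$ *good* if it satisfies the conclusions of Propositions 2 and 5.

**Definition 3.** *A vector $z$ over an abelian group is* $r$-spread *if, for all $y_1,\dots,y_r\in\langle z\rangle$, more than $\eta n$ of its coordinates are not $\{0,\pm1\}$-combinations of $y_1,\dots,y_r$.*

**Proposition 6.** *Let $A$ be good and $1\le r\le s$. Let $\lambda$ be an element of a field $\mathbb F$ that generates a subfield with more than $(8r)^r$ elements. If $z\in\mathbb F^n$ is nonzero and $(\lambda I-A)z$ is simple, then $z$ is $r$-spread.*

*Proof.* We begin with an observation. Suppose $0.9n$ coordinates of a balanced vector $g$ are integer combinations of $d$ elements of $\langle g\rangle$, with coefficients bounded by the integer $h$. Then
$$|\langle g\rangle|\le(8dh)^d.\tag{5}$$
Otherwise the pigeonhole principle gives a nontrivial character whose argument is at most $\pi/(4dh)$ in absolute value on each of the $d$ elements. This contradicts balance.

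Write $(\lambda I-A)z=U\xi$, where the columns of $U$ are $\mathbf 1$, $x_0$ and at most $s$ unit vectors. Suppose that, outside a set $E$ of size at most $\eta n$, the coordinates of $z$ are $\{0,\pm1\}$-combinations of $y_1,\dots,y_r\in\langle z\rangle$. For $i\notin E$,
$$\sum_{j\in E}a_{ij}z_j=\lambda z_i-(U\xi)_i-\sum_{j\notin E}a_{ij}z_j.$$
Proposition 5 lets us solve for half of the coordinates in $E$. We repeat this with the remaining ones. After $O(\ln n)$ rounds, all coordinates are integer combinations of the elements $\lambda^iy_l$ and $\lambda^i\xi_l$ with $i=O(\ln n)$, and the coefficients are bounded by $n^{O(\ln n)}$. Thus $z$ lies in the column space of an integer matrix $Z$ with $d\le s^2$ columns and entries bounded by $e^s$.

Suppose first that $\mathbb F$ has characteristic $0<p\le\exp(s^6)$. The group generated by $\langle z\rangle$, $\lambda\langle z\rangle$ and the $\xi_l$ has at most $\exp(s^9)$ elements. Extend multiplication by $\lambda$ from $\langle z\rangle$ to an $\mathbb F_p$-linear endomorphism of this group. Proposition 2 shows that $z$ is balanced and $\lambda\langle z\rangle\subseteq\langle z\rangle$. Hence $|\langle z\rangle|\ge|\mathbb F_p(\lambda)|>(8r)^r$, contradicting (5).

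In the remaining characteristics, consider sequences $z^0,\dots,z^d$ in the column space of $Z$ such that each $Az^i-z^{i+1}$ lies in the column space of $U$. The sequence $z^i=\lambda^iz$ is one with $z^0\ne0$. The existence of such a sequence is decided by the ranks of two integer matrices with at most $3s^4$ columns and entries bounded by $ne^s$. Their minors are below $\exp(s^6)$ in absolute value. So such a sequence also exists over $\mathbb F_q$, for a prime $q$ between $\exp(s^6)$ and $2\exp(s^6)$.

Over $\mathbb F_q$, let $\mathcal V_j$ be the space of first terms of such sequences $z^0,\dots,z^j$. Then $\mathcal V_0\supseteq\dots\supseteq\mathcal V_d\ne0$ and $\dim\mathcal V_0\le d$. Hence $\mathcal V_j=\mathcal V_{j+1}$ for some $j<d$, and $A\mathcal V_j\subseteq\mathcal V_j+\operatorname{col}U$.

The rows of a basis matrix of $\mathcal V_j$ therefore solve an equation covered by Proposition 2, so they are balanced. They are integer combinations of $d$ elements with coefficients bounded by $e^s$. They also generate a group of order at least $q$. This again contradicts (5). □

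### 4.2 Random Sums and Hypersurfaces

A *step* is the random vector $(1-2x_{0,i})\mathbf e_i\in\mathbb Z^n$, with $i$ uniform. Adding it to $x_0$ flips one coordinate. An *$L$-sum* is a sum of $L$ independent steps.

**Proposition 7.** *If $z$ is $r$-spread and $y$ is an $L$-sum with $L\ge8r/\eta$, then $y^\top z$ takes each value with probability at most $2^{1-r}$.*

*Proof.* Generate each step by letting a fair coin choose between two independent candidates, with contributions $\zeta,\zeta'$ to $y^\top z$. Greedily collect differences $\zeta-\zeta'$ whose subset sums are all distinct.

While fewer than $r$ have been collected, the next one qualifies with probability at least $\eta$. To see this, apply Definition 3 to $\zeta'$ and the collected differences. By Chernoff's bound we collect $r$ of them except with probability $e^{-r}$. Their coins then give $2^r$ distinct values. □

**Definition 4.** *A random vector over a field is* $\kappa$-dense *if every nonzero polynomial of degree at most $e^\kappa$, with coefficients in the algebraic closure, vanishes at it with probability at most $e^{-\kappa}$.*

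From now on, $\kappa\ge(\ln n)^3$ is an integer.

**Proposition 8.** *Let $\mathbb F$ have characteristic zero or greater than $e^\kappa$, and let $M\le\kappa$. Let $X_1,\dots,X_M\in\mathbb F^M$ be independent. Suppose each lies in any given affine hyperplane with probability at most $\exp(-\kappa^6)$. Then $X_1+\dots+X_M$ is $\kappa$-dense.*

*Proof.* We may assume that $\mathbb F$ is algebraically closed. Let $H$ be a hypersurface of degree $D\le e^\kappa$. Put $S_j=X_1+\dots+X_j$ and $\delta_j=(3D^M)^j\exp(-\kappa^4)$. We show by induction on $j<M$ that
$$\Pr(S_{j+1}\in Y)\le\delta_j$$
for every irreducible $Y$ that has dimension at most $j$, has degree at most $D^{M-j}$, and lies in a translate of $H$. The case $j=0$ is immediate, and $j=M-1$ gives the proposition.

Let $j\ge1$, let $\mu$ be the law of $S_j$, and put $\tau=2D^M\delta_{j-1}$. Call $y$ *heavy* if $\mu(Y-y)>\tau$. Let $\Sigma$ be the group of translations preserving the nonempty set $\{a:Y+a\subseteq H\}$.

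The group $\Sigma$ lies in a translate of $H$. It cannot contain a basis of $\mathbb F^M$, since it would then contain a grid with $D+1$ points on each side. So $\Sigma$ lies in a hyperplane.

Suppose $y,y'$ are heavy and $y-y'\notin\Sigma$. Then some translate of $H$ contains exactly one of $Y-y$ and $Y-y'$. Intersect that translate with the other one. Bézout's inequality and the induction hypothesis give $\mu((Y-y)\cap(Y-y'))\le\tau/2$. So the symmetric difference of the two sets has measure at least $\tau/2$.

Assume that the heavy points meet $K=\lceil\exp(3\kappa^5)\rceil$ cosets of $\Sigma$, with heavy representatives $y_l$. Sample $N=\lceil4\ln K/\tau\rceil$ points $z_i$ from $\mu$. With positive probability they separate all pairs of the sets $Y-y_l$. Choose $P$ of degree at most $D^M$ that vanishes on $Y$ and at none of the points $z_i+y_l$ outside $Y$. The $N$ polynomials $P(z_i+\cdot)$ then have at least $K>(ND^M+1)^M$ zero patterns, which is impossible.

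Hence $\Pr(S_{j+1}\in Y)\le\tau+K\exp(-\kappa^6)\le\delta_j$. □

### 4.3 Profiles

Fix a good $A$, with characteristic polynomial $f$. For $f(\lambda)\ne0$ put $R=(\lambda I-A)^{-1}$. For $w=(\hat w,\tau)\in\mathbb Z^n\times\mathbb Z$ put $v=(R\hat w,\tau)$, and define
$$F_1(w)=\mathbf 1^\top v,\qquad F_2(w)=\hat w^\top R\hat w-\lambda\tau^2,\qquad F_3(w)=\omega(v).$$

To interpret these, add a vertex with adjacency vector $x$. Any $\lambda$-eigenvector of the enlarged graph is a multiple of $(Rx,1)$, and its existence forces $F_2(x,1)=0$. It is singular exactly when also $F_1(x,1)=F_3(x,1)=0$.

For $i=2,3$ let $B_i(w,w')=F_i(w+w')-F_i(w)-F_i(w')$. We identify $y\in\mathbb Z^n$ with $(y,0)$. Then
$$F_1(y)=y^\top R\mathbf 1,\qquad B_2(y,w)=2y^\top R\hat w,\qquad B_3(y,w)=F_1(y)F_1(w)-y^\top R^2\hat w.\tag{6}$$

**Definition 5.** *An* $(m,L)$-frame *consists of vectors $w_a=o_a+y_a$, $1\le a\le m$, with fixed offsets $o_a$ and independent $L$-sums $y_a$. Its* profile *$\theta_{123}(\lambda)$ lists all $F_i(w_a)$ and all $B_i(w_a,w_b)$ with $a<b$. The profiles $\theta_{12}$ and $\theta_{13}$ keep only the indicated values of $i$.*

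Offsets are always integer combinations of $(x_0,1)$ and of steps drawn earlier. We assume that at most $s$ steps are drawn in all, including the copies used in proofs. The choice of $\kappa$ in Section 5.3 ensures this. Thus every linear combination of $\mathbf 1$ and the $\hat w_a$ is simple. Surplus steps can always be moved into the offsets.

**Proposition 9.** *Consider an $(m,L)$-frame with $m\le\kappa$ and $L\ge2\kappa^{36}$. Put $\Lambda=\exp(\kappa^{28})$, and let $f(\lambda)\ne0$.*

*(a) In characteristic zero or greater than $\Lambda$, the profile $\theta_{12}(\lambda)$ is $\kappa$-dense.*

*(b) If $\Lambda<|\mathbb F_p(\lambda)|\le\Lambda^2$, then $\theta_{13}(\lambda)$ is $\kappa$-dense. For odd $p$, so is $\theta_{123}(\lambda)$.*

*Proof.* Let $\mathbb F$ be the field generated by $\lambda$, and put $\nu=\kappa^4$. Call $F_2(w_a)$ and $F_3(w_a)$ the *diagonal* coordinates.

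*The other coordinates.* Consider an $(m',\nu^9)$-frame with $2m'\le\nu$. We show that a nonzero polynomial of degree at most $e^\nu$ in its non-diagonal coordinates vanishes with probability at most $2m'e^{-\nu}$.

Reveal the vectors in order. The span of $\mathbf 1,\hat w_1,\dots,\hat w_{a-1}$ contains $\hat w_a$ with probability at most $e^{-\nu}$. This follows from Proposition 7, applied to the images of the unit vectors in the quotient space. It therefore suffices to show that, if $\mathbf 1,\hat w_1,\dots,\hat w_{a-1}$ are independent, the $M\le\nu$ new non-diagonal coordinates are $\nu$-dense.

By (6), each nontrivial linear combination of these coordinates is a constant plus $y_a^\top z$. Here $z=Ru+R^2u'$, with $u,u'$ simple and not both zero.

In case (a) we have $u'=0$, so $z$ is $2\nu^6$-spread by Proposition 6. Split $y_a$ into $M$ sums of at least $\nu^8$ steps, and apply Propositions 7 and 8.

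In case (b) put $z'=Ru'$. The nonzero vector $g=(z_i,z'_i)_i$ solves an equation as in Proposition 2, with $\Gamma=\mathbb F^2$ and $T(\alpha,\beta)=(\lambda\alpha-\beta,\lambda\beta)$. The map $T^{|\mathbb F|}$ is multiplication by $\lambda$. So $\langle g\rangle$ is a nonzero $T$-invariant $\mathbb F$-subspace, and it contains $\mathbb F\times0$. Consequently $|\sum_i\chi(z_i)|\le n/10$ for all nontrivial additive characters $\chi$ of $\mathbb F$.

For a single step $y$, put $\zeta=\chi(y^\top z)$. The last bound gives $|\mathbb E\operatorname{Re}\zeta|\le0.1$. Considering $\chi^2$ gives $\mathbb E(\operatorname{Im}\zeta)^2\le0.55$. Thus $|\mathbb E\zeta|\le3/4$. After $\nu^9$ steps, each point of $\mathbb F^M$ has probability at most $2|\mathbb F|^{-M}$. The Schwartz–Zippel lemma now gives $\nu$-density.

*Eliminating the diagonal.* Let $P\ne0$ have degree $D\le e^\kappa$, and suppose it vanishes at the profile with probability $\delta$. Split the frame as a sum of two independent $(m,\nu^9)$-frames, and draw $t=4m+1$ copies of each. Let $\theta^{ij}$ be the profile of the sum of the $i$-th copy of the first and the $j$-th copy of the second. By two applications of Jensen's inequality, all $P(\theta^{ij})$ vanish with probability at least $\delta^{t^2}$.

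Regard the $P(\theta^{ij})$ as polynomials in the profile of all $m'=2tm$ vectors, and let $Y$ be their zero set. Expand $P$ in the coordinates other than the values of $F_1$. Take one nonzero coefficient $P^*$, and put $\Pi=\prod_{i,j}P^*(\theta^{ij})$. This is a nonzero polynomial in the values of $F_1$.

Every other coordinate of $\theta^{ij}$ contains a cross term between the two copies that occurs in no other coordinate of any $\theta^{i'j'}$. These coordinates are therefore independent variables. So $Y\setminus\{\Pi=0\}$ has codimension at least $t^2$, whereas there are at most $4tm<t^2$ diagonal coordinates.

By Bézout's inequality, the projection of $Y$ to the non-diagonal coordinates lies in a hypersurface of degree at most $D^{t^2}+t^2D\le e^\nu$. Hence $\delta^{t^2}\le2m'e^{-\nu}$, which gives $\delta\le e^{-\kappa}$. □

## 5 Sieves Based on Auxiliary Polynomials

Both sieves use the same construction. Cut each vector $w_a$ of a frame into $k$ pieces, placing the offset in the first. Draw two independent versions $w_{a,j,0},w_{a,j,1}$ of each piece. For every $t\in\{0,1\}^k$, the vectors
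$$w_a^t=\sum_jw_{a,j,t_j}$$
have the law of the original frame. We call this family a *cube*. It has two useful properties.

- The profile of frame $t$ is $\pi_t(\tilde\theta)$. Here $\tilde\theta$ is the profile of all $2km$ pieces, and $\pi_t$ is a surjective linear map whose coordinates are sums of disjoint sets of variables.
- Given frame $t$, every vector of a frame $t'\ne t$ still contains a fresh piece.

### 5.1 A Fixed Characteristic

**Proposition 10.** *Consider an $(m,L)$-frame with $m\le\kappa$ and $L\ge\kappa^{110}$. Each of the following events has probability at most $e^{-\kappa}$.*

*(a) For given coprime rational polynomials $P_1,P_2$ of degree at most $e^\kappa$: some $\lambda\in\overline{\mathbb Q}$ with $f(\lambda)\ne0$ satisfies $P_1(\theta_{12}(\lambda))=P_2(\theta_{12}(\lambda))=0$.*

*(b) For $m=1$ and a given prime $p$: some large $\lambda\in\overline{\mathbb F}_p$ with $f(\lambda)\ne0$ satisfies $F_1(w_1)=F_2(w_1)=F_3(w_1)=0$.*

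*Proof.* We use Proposition 9 with parameter $\kappa^3$ and the corresponding $\Lambda$. In (b), take the profile $\theta_{12}$ if $p>\Lambda$ and $\theta_{13}$ otherwise, and let $P_1,P_2$ be its two coordinates. Form a cube with $k=8\kappa$. Let $M$ be the dimension of $\tilde\theta$, and put $D=\lceil2e^\kappa M2^{k/2}\rceil$.

Write $H(d)=\binom{d+M}M$ and $d_i=\deg P_i$. The polynomials $P_1\circ\pi_t$ and $P_2\circ\pi_t$ are coprime. Among polynomials of degree at most $D$, their ideal therefore has codimension at most
$$H(D)-H(D-d_1)-H(D-d_2)+H(D-d_1-d_2)\le d_1d_2(M/D)^2H(D)<2^{-k}H(D).$$
So some $P\ne0$ of degree at most $D$ lies in all $2^k$ of these ideals.

Choose a non-root of $f$ to which Proposition 9 applies. For $p\le\Lambda$, take a generator of a field whose size lies in $(\Lambda,\Lambda^2]$. Evaluating there shows that the rational function $P(\tilde\theta(\lambda))$ is nonzero, except with probability $\exp(-\kappa^3)$. Each coordinate of $\tilde\theta$ is a polynomial of degree at most $3n$ divided by $f^2$. So this function has at most $3nD$ zeros.

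For every $t$ at which the event occurs, choose a corresponding $\lambda_t$ as a function of frame $t$ alone. It is one of those zeros. For $t'\ne t$, the conditional probability that $P_1$ vanishes on frame $t'$ at $\lambda_t$ is at most $\exp(-\kappa^3)$. In (a) this follows from Proposition 9(a). In (b) it follows from Propositions 6 and 7 with $z=R\mathbf 1$ and $r=2\kappa^3$.

Thus, except with probability $2\cdot4^k\exp(-\kappa^3)$, the event occurs for at most $3nD$ values of $t$. All frames have the same law, so its probability is at most
$$3nD\,2^{-k}+2\cdot4^k\exp(-\kappa^3)\le e^{-\kappa}.\qquad\square$$

### 5.2 All Characteristics at Once

Now let $m=1$, and regard the $M=O(k^2)$ coordinates of $\tilde\theta$ as variables. Let $I_t$ be the ideal of integer polynomials generated by the coordinates of $\pi_t$. Its quotient ring is again a polynomial ring over $\mathbb Z$, so $I_t$ is prime.

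**Proposition 11.** *(a) For $\tilde\theta_{123}$, there is a primitive polynomial $P_0\in\bigcap_tI_t$ with degree and height at most $k^{O(1)}2^{k/3}$.*

*(b) For $\tilde\theta_{12}$, there are integer polynomials $P_1,P_2$, coprime over $\mathbb Q$, with degree and height at most $k^{O(1)}2^{k/2}$. Both lie in $I_t$ for all but $k^{O(1)}2^{k/2}$ values of $t$.*

*Proof.* Let $e\in\{2,3\}$ be the number of coordinates of $\pi_t$. Reduction modulo $I_t$ replaces $e$ variables by negated sums of other variables. For polynomials of degree at most $D$, membership in $I_t$ thus imposes
$$\binom{D+M-e}{M-e}\le(M/D)^e\binom{D+M}M$$
linear equations, with coefficients bounded by $M^D$. Take $D=\lceil2M2^{k/e}\rceil$. Siegel's lemma gives a nonzero element of $\bigcap_tI_t$ of height $k^{O(1)}D$. Dividing by its content proves (a).

For (b), apply the same argument to each half-cube $\{t:t_j=b\}$, using only the variables that do not involve the piece $(j,1-b)$. This gives polynomials $P_{j,b}$. Each product $\Pi_j=P_{j,0}P_{j,1}$ lies in every $I_t$.

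Let $\Psi$ be the primitive greatest common divisor of $\Pi_1,\dots,\Pi_k$. An irreducible factor of $\Psi$ divides some $P_{j,\tau_j}$ for each $j$. It therefore involves only the pieces of one corner $\tau$ of the cube, and it cannot lie in $I_t$ for $t\ne\tau$. By primality, all $\Pi_j/\Psi$ lie in $I_t$ for all but $\deg\Psi$ values of $t$.

Put $P_1=\Pi_1/\Psi$ and $P_2=\sum_j\gamma^j\Pi_j/\Psi$. Each irreducible factor of $P_1$ divides $P_2$ for at most $k$ values of $\gamma$. So some integer $0\le\gamma\le k\deg P_1$ makes them coprime. Gelfond's inequality bounds the heights. □

**Proposition 12.** *Let $w$ be a $(1,L)$-frame with $L\ge\kappa^{222}$, whose offset has entries bounded by $n$. With probability at least $1-e^{-\kappa}$, there is no prime $p$ and large $\lambda\in\overline{\mathbb F}_p$ with $f(\lambda)\ne0$ and $F_1(w)=F_2(w)=F_3(w)=0$.*

*Proof.* Form a cube with $k=12\kappa$, and take $P_0,P_1,P_2$ from Proposition 11. Treating $\lambda$ as a variable, define
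$$h_i=f^{2\deg P_i}P_i(\tilde\theta)\in\mathbb Z[\lambda].$$
The degree and height of $h_0$ are at most $n^{O(1)}2^{k/3}$. Those of $h_1$ and $h_2$ are at most $n^{O(1)}2^{k/2}$.

Call $t$ *bad* if $w^t$ admits a pair $(p,\lambda)$ as in the statement. For bad $t$, choose such a pair $(p_t,\lambda_t)$ as a function of $w^t$. We apply Propositions 9 and 10 with parameter $\kappa^2$. Except with probability $3\cdot4^k\exp(-\kappa^2)$, three things hold.

1. $h_0\ne0$. This is Proposition 9(b), at a non-root of $f$ in an odd prime field of suitable size. It applies because $P_0$ is primitive.
2. Every common complex root of $h_1$ and $h_2$ is a root of $f$. This is Proposition 10(a).
3. The primes $p_t$ are distinct. This is Proposition 10(b), applied to $w^{t'}$ and $p_t$ after conditioning on $w^t$.

Remove from $h_0$, with multiplicity, all the monic irreducible factors of $f$, and call the result $h_0^*$. By item 2, there is an integer $0\le\gamma\le\deg h_0^*$ such that $h=h_1+\gamma h_2$ has no complex root in common with $h_0^*$.

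The ideal $(h_0^*,h)$ of $\mathbb Z[\lambda]$ therefore contains a nonzero integer $\Delta$. We may take the resultant, or one of the two polynomials if it is a nonzero constant. The inequalities of Gelfond and Hadamard give
$$\ln|\Delta|\le n^{O(1)}2^{5k/6}.$$

Let $t$ be bad and not among the exceptions of Proposition 11(b). Then $h_0^*$ and $h$ both vanish at $\lambda_t$, so $p_t$ divides $\Delta$. By item 3 there are at most $n^{O(1)}2^{5k/6}$ bad values of $t$. The failure probability is thus at most
$$n^{O(1)}2^{-k/6}+3\cdot4^k\exp(-\kappa^2)\le e^{-\kappa}.\qquad\square$$

### 5.3 Adding a Vertex

Consider a graph as in Theorem 1 on $n+1$ vertices. Let $A$ belong to the first $n$ vertices, and let $x$ be the adjacency vector of the last.

Since $s/(4n)\le\rho$, we can generate $x$ from a suitable random $x_0\in\{0,1\}^n$ by flipping each coordinate independently with probability $s/(4n)$. Outside a negligible event, the number $L$ of flips lies in $[s/8,s/2]$. Then $L$ independent steps use distinct coordinates with probability at least $1/2$. So, given $A$, $x_0$ and $L$, every $\mathcal B\subseteq\mathbb Z^n$ satisfies
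$$\Pr(x\in\mathcal B)\le2\Pr(x_0+y\in\mathcal B),\qquad y\text{ an $L$-sum}.\tag{7}$$

**Corollary 1.** *Outside a negligible event, the enlarged graph has neither of the following for an eigenvalue $\lambda$ with $f(\lambda)\ne0$:*

*(a) an eigenvector orthogonal to $\mathbf 1$ in characteristic zero;*

*(b) a singular eigenvector in some positive characteristic, with $\lambda$ large.*

*Proof.* The matrix $A$ is good outside a negligible event. Take $\kappa=\lfloor s^{1/300}\rfloor$ and $w=(x_0+y,1)$. Apply Proposition 10(a) to the two coordinates $F_1,F_2$, then Proposition 12, and use (7). The copies in their proofs use fewer than $\kappa^{250}\le s/2$ further steps. □

## 6 Completeness and Extensions

This section removes the condition $f(\lambda)\ne0$, proves Theorem 1, and extends it to labeled graphs.

### 6.1 Proof of the Main Result

**Proposition 13.** *Outside a negligible event, $G$ is controllable, and $A$ has no singular eigenvector with a large eigenvalue in any positive characteristic.*

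*Proof.* Let $A_m$ be the matrix of the first $m$ vertices, and let $x$ be the adjacency vector of the next one. For a given $\lambda$, put
$$K_m=\ker(\lambda I-A_m)\cap\mathbf 1^\perp.$$
If $K_m=0$, then $\dim K_{m+1}\le1$. If some $v\in K_m$ has $x^\top v\ne0$, then every $\lambda$-eigenvector of $A_{m+1}$ has last coordinate zero, and $\dim K_{m+1}=\dim K_m-1$.

Suppose such a $v$ exists whenever $n/2\le m<n$ and $K_m\ne0$. Then
$$\dim K_n\le1.\tag{8}$$
Otherwise, going backwards would give $\dim K_m\ge2+n-m>m$ at $m=\lceil n/2\rceil$.

Now fix $A_m$, a large $\lambda$ and a nonzero $v\in K_m$. If $A_m$ is good, then $v$ is $\lfloor\sqrt s\rfloor$-spread by Proposition 6. By Proposition 7 and (7), the event $x^\top v=0$ is negligible. In characteristic zero, $A_m$ has at most $n$ eigenvalues. So outside a negligible event, (8) holds for all $\lambda\in\overline{\mathbb Q}$.

Suppose next that $K_n$ is spanned by one nonzero vector $v$, over any field, and let $J=\mathbf 1\mathbf 1^\top$. If $\ker(\lambda I-A)\ne K_n$, this kernel contains some $u$ with $\mathbf 1^\top u\ne0$. Multiplying by $u^\top$ then shows that $\ker(\lambda I-A+J)=K_n$. Thus $v$ spans a whole eigenspace, either of $G$ for $\lambda$ or of its complement for $-1-\lambda$.

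The corresponding adjugate matrix is a nonzero multiple of $vv^\top$. Deleting a vertex $i$ with $v_i\ne0$ therefore removes that eigenvalue. Apply Corollary 1 to $G$ and to its complement, with each vertex as the last. Outside a negligible event, this excludes $v$ in characteristic zero. It also excludes $v$ whenever $v$ is singular and $\lambda$ is large.

Consequently no real eigenvector of $A$ is orthogonal to $\mathbf 1$, which means that $G$ is controllable. The same conclusion applies to every $A_m$ with $m\ge n/2$.

Finally, if $K_m\ne0$ in characteristic $p$, then $p$ divides the nonzero integer $\det W_{A_m}$. This leaves at most $n^3$ primes, and so at most $n^4$ pairs $(p,\lambda)$, all determined by $A_m$. The argument above then gives (8) for all large $\lambda$ in all characteristics. The one-dimensional case has already been excluded. □

*Proof of Theorem 1.* Assume the conclusions of Propositions 2, 4 and 13. Suppose that $G$ is not determined by its walks, and take $\mathcal M$ from Proposition 1. It is a finite module over the commutative ring $\mathbb Z[A]$.

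Each composition factor of such a module is isomorphic to a submodule. A simple submodule is a field $\mathbb F_p(\lambda)$ on which $A$ acts as $\lambda$. It gives a witness, whose span over $\overline{\mathbb F}_p$ contains a singular $\lambda$-eigenvector. By Proposition 13, every composition factor has at most $e^s$ elements.

The $p$-torsion of $\mathcal M$ also has at most $e^s$ elements, for each prime $p$. Otherwise it would have a submodule of size in $(e^s,e^{2s}]$, contrary to Proposition 4. Hence
$$\mathcal M\cong\mathbb Z/d_1\oplus\dots\oplus\mathbb Z/d_k,\qquad d_{j+1}\mid d_j,\quad k\le2s.$$

Put $d_{k+1}=1$ and $N_j=d_j/d_{j+1}$. For each $N\mid N_j$, the $N$-torsion of $d_{j+1}\mathcal M$ is a submodule isomorphic to $(\mathbb Z/N)^j$. All prime factors of $N_j$ are at most $e^s$. If $N_j^j>e^s$, some divisor $N$ would therefore satisfy
$$e^s<N^j\le e^{s+sj}\le\exp(s^3),$$
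again contrary to Proposition 4. So $|\mathcal M|=\prod_jN_j^j\le\exp(2s^2)$.

Let $\Gamma=\operatorname{Hom}(\mathcal M,\mathbb Q/\mathbb Z)$, and let $g_i\in\Gamma$ be the $i$-th coordinate map. These maps generate $\Gamma$. They satisfy $Ag=Tg$, where $T$ is dual to the action of $A$. By Proposition 2, $g$ is balanced. This gives
$$\sum_i\cos(2\pi q_i)\le n/10\qquad\text{for every nonzero }q\in\mathcal M.$$
For the unit vector of Proposition 1(a), the sum is at least $n-2\pi^2$, a contradiction. □

### 6.2 Labeled Graphs

The features of the direct product kernel are the numbers of walks with each label sequence, multiplied by weights. We assume the weights are positive up to length $2n-1$.

**Corollary 2.** *With the probability given in Theorem 1, the following holds for all labelings of the vertices and arcs of $G$ simultaneously. Every labeled directed graph with the same direct product features is isomorphic to $G$ as a labeled graph.*

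*Proof.* Summing over label sequences gives the total walk counts. By Theorem 1 we may therefore identify the two underlying graphs.

Let $u_\ell$ indicate the vertices with label $\ell$, and let $A_\ell$ indicate the arcs with label $\ell$. For $i,j<n$, the numbers $u_\ell^\top A^j\mathbf 1$ and $\mathbf 1^\top A^iA_\ell A^j\mathbf 1$ are sums of label sequence counts. So the two labelings have the same $u_\ell^\top W_A$ and the same $W_A^\top A_\ell W_A$. Since $W_A$ is nonsingular, they coincide. □

### 6.3 Perturbations and Spectra

**Corollary 3.** *Let $G_0$ be any simple undirected graph on $n$ vertices. Flip each pair independently with probability $(\ln n)^C/n$. With probability $1-o(1)$, uniformly in $G_0$, the resulting graph is determined by its walks. Among simple undirected graphs, it is also determined by its generalized spectrum, and by the single number $\mathbf 1^\top e^A\mathbf 1$. The same holds for every distribution in Theorem 1.*

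*Proof.* The first statement is a case of Theorem 1. The identity
$$\det(\lambda I-A+J)=\det(\lambda I-A)\Big(1+\sum_{k\ge0}\mathrm{walk}_k(G)\,\lambda^{-k-1}\Big)$$
shows that the generalized spectrum determines all walk counts.

Next, $\mathbf 1^\top e^A\mathbf 1=\sum_\mu c_\mu e^\mu$ and $\mathrm{walk}_k(G)=\sum_\mu c_\mu\mu^k$, where $\mu$ runs over the distinct eigenvalues and the $c_\mu$ are algebraic. By the Lindemann–Weierstrass theorem, the first sum determines all pairs $(\mu,c_\mu)$ with $c_\mu\ne0$. □

On unlabeled graphs, $\mathbf 1^\top e^A\mathbf 1$ is the only feature of the label pair kernel of [7] with weights $1/k!$. In exact arithmetic, even this one-dimensional kernel identifies a typical perturbed graph.

The exponent $C$ cannot be taken below $1$. Let $G_0$ be a disjoint union of hexagons, and flip pairs with probability $\ln n/(7n)$. Each hexagon is untouched with probability $n^{-6/7+o(1)}$. By Chebyshev's inequality, some hexagon survives as a component with probability $1-o(1)$. Replacing it by two triangles preserves all walk counts.

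## 7 Discussion and Related Work

The closest earlier result is Xiang's theorem for $G(n,1/2)$ [22]. Its ingredients include Seidel switching, Fourier analysis over finite rings and inverse Littlewood–Offord theory. Theorem 1 needs no symmetry of the distribution, and the sieve of Section 5 is what makes this possible.

The orthogonal matrix in Proposition 1 goes back to Johnson and Newman [9], and the study of its denominators to Wang and Xu [20]. The module viewpoint is developed by Lvov and Van Werde [11]. O'Rourke and Touri [13] proved that almost all graphs are controllable. For $G(n,p)$, earlier results exclude rational orthogonal matrices with small denominators; see Zhao [23], and Van de Berg and Van Werde [19] for sparse graphs.

Richer invariants have been studied for longer. Color refinement identifies almost all graphs [2] and randomly perturbed graphs [1], but it retains information about individual vertices. Lu [10] uses integer lattices to identify typical graphs from counts of caterpillars, which combine walks with degrees. The present result uses only the total number of walks of each length.

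Several ingredients have known ancestors.

- Section 3 follows the moment method of Wood [21] and the Fourier method of Halász (see [16]).
- Adding vertices one at a time to reduce an eigenspace is related to Tao and Vu [17]. Keeping a short list of candidate primes is an idea of Nguyen and Wood [12].
- Proposition 8 is related to the geometric Littlewood–Offord problems of Fox, Kwan and Spink [6]. It uses Dudley's sampling argument for packings [4].
- Excluding large primes through equations of high codimension is the purpose of Ekedahl's sieve [5]. That sieve needs variables ranging over long intervals, whereas ours are single bits.
- Bounds for common divisors of polynomial values are connected to Vojta's conjectures by Silverman [15]. Auxiliary polynomials are a classical device going back to Thue [18].

## 8 Conclusions and Future Work

We have shown that walk counts identify random graphs at every density from polylogarithmic degree to polylogarithmic co-degree, and that they identify small random perturbations of arbitrary undirected graphs. On such inputs, the polynomial time kernel of [7] has the separating power that is as hard as isomorphism to guarantee in general.

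The result concerns exact feature values. It gives neither a large margin nor an efficient way to recover a graph from its features. It also leaves open Haemers' conjecture that the adjacency spectrum alone determines almost all graphs.

The constant $C$ is large and has not been optimized. It would be interesting to know whether flip probability $O(\ln n/n)$ suffices, and to treat unlabeled random directed graphs, for which the matrix in Proposition 1 need not be orthogonal.

## References

1. M. Anastos, M. Kwan, and B. Moore. Smoothed analysis for graph isomorphism. In *Proceedings of STOC*, 2025.
2. L. Babai, P. Erdős, and S. M. Selkow. Random graph isomorphism. *SIAM Journal on Computing*, 9, 1980.
3. E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.
4. R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.
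5. T. Ekedahl. An infinite version of the Chinese remainder theorem. *Commentarii Mathematici Universitatis Sancti Pauli*, 40, 1991.
6. J. Fox, M. Kwan, and H. Spink. Geometric and o-minimal Littlewood–Offord problems. *Annals of Probability*, 51, 2023.
7. T. Gärtner, P. Flach, and S. Wrobel. On graph kernels: Hardness results and efficient alternatives. In *COLT/Kernel 2003*, LNAI 2777, pages 129–143, 2003.
8. J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24, 1983.
9. C. R. Johnson and M. Newman. A note on cospectral graphs. *Journal of Combinatorial Theory B*, 28, 1980.
10. Z. Lu. Integral saturation of adjacency-degree lattices. arXiv:2611.01838, 2026.
11. N. Lvov and A. Van Werde. On the satisfaction frequency of spectral characterization conditions. arXiv:2603.26932, 2026.
12. H. H. Nguyen and M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. *Inventiones Mathematicae*, 228, 2022.
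13. S. O'Rourke and B. Touri. On a conjecture of Godsil concerning controllable random graphs. *SIAM Journal on Control and Optimization*, 54, 2016.
14. L. Rónyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *Journal of the AMS*, 14, 2001.
15. J. H. Silverman. Generalized greatest common divisors, divisibility sequences, and Vojta's conjecture for blowups. *Monatshefte für Mathematik*, 145, 2005.
16. T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
17. T. Tao and V. Vu. Random matrices have simple spectrum. *Combinatorica*, 37, 2017.
18. A. Thue. Über Annäherungswerte algebraischer Zahlen. *Journal für die reine und angewandte Mathematik*, 135, 1909.
19. N. Van de Berg and A. Van Werde. Are sparse graphs typically determined by their spectrum? arXiv:2602.22757, 2026.
20. W. Wang and C.-X. Xu. A sufficient condition for a family of graphs being determined by their generalized spectra. *European Journal of Combinatorics*, 27, 2006.
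21. M. M. Wood. The distribution of sandpile groups of random graphs. *Journal of the AMS*, 30, 2017.
22. Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.
23. D. Zhao. Almost all graphs have no cospectral mates with height relative small to its order. arXiv:2604.02165, 2026.
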